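# How Random Stalls Set the Per-Vehicle Regret Floor in Parallel Communicating MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Vehicles that share samples learn a common Markov Decision Process (MDP) faster. The group regret bound stated for `MA-PETS` reflects this through a term of order $\sqrt I$ in the number $I$ of vehicles. However, it also charges each vehicle $\tilde O(\sqrt{SAT}+DSA)$ regardless of fleet size, for $S$ states, $A$ actions, diameter $D$ and horizon $T$. We determine how far this charge can be lowered when every move is held up with probability at least $p\le 1/2$. The answer is
$$F=\min\{D^2/p,\;\; D\sqrt S+(DS)^{2/3}p^{-1/3},\;\; DS\}.$$
Suppose that $S\ge D$ and that $D$ and $\sqrt S$ exceed a constant times $\log^2(IDS)$. We construct loop roads on which every algorithm, even with unlimited communication, has worst-case group regret $\Omega(I\min\{T,F/\log^4(IDS)\})$. Conversely, on a fixed graph with an exchange at every step, our algorithm `MA-PROBE` has expected group regret $\tilde O(IF)$ once the number of vehicles per clique is quasi-polynomially large in $SADT$. Polynomially many suffice at the cost of a factor $D^{\varepsilon}$. The analysis rests on a new inequality limiting how well the state of a Markov chain can tell the time.

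**Index Terms**—Parallel reinforcement learning, communicating MDPs, group regret, minimax lower bounds, aperiodicity.

## I. Introduction

Connected autonomous vehicles can pool their experience of the road. Wen *et al.* [1] model this by $I$ agents that run independent copies of one communicating MDP and exchange transitions with their neighbors. For a communication graph with clique covering number $\bar\chi$, their Theorem 1 states the group regret bound
$$\tilde O\big(DS\sqrt{\bar\chi IAT}\big)+I\cdot\tilde O\big(\sqrt{SAT}+DSA\big).\tag{1}$$
The first term is shared among the vehicles. The second is paid by each of them, so it dominates in a large fleet. Each vehicle may need $D$ steps just to reach a rewarding state, but this leaves a wide gap below (1).

The gap is governed by timing. A communicating MDP need not let a vehicle wait or reset. If the whole fleet meets an unknown junction at once, no vehicle can use what the others find there. In mixed traffic, however, vehicles are held up at random, and those that fall behind can learn from those ahead. We model this by requiring every state-action pair to leave the state unchanged with probability at least $p$. Define
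$$F(D,S,p)=\min\Big\{\frac{D^2}{p},\;\; D\sqrt S+\frac{(DS)^{2/3}}{p^{1/3}},\;\; DS\Big\},\tag{2}$$
with $1/0=\infty$. Our contributions are the following.

- We prove that every algorithm pays $\tilde\Omega(\min\{T,F\})$ per vehicle on some such MDP, whatever the communication range. This requires $S\ge D$ and $\min\{D,\sqrt S\}\gtrsim\log^2(IDS)$ (Theorem 1).
- We give an algorithm that pays $\tilde O(F)$ per vehicle on every such MDP. It requires a fixed graph, an exchange at every step, and a fleet that is large relative to $SADT$ (Theorem 2 and Corollary 1).
- We show that any Markov chain with $S$ states and holding probability at least $p$ puts mass $\Omega(S^{-3})$ on one and the same state at $n$ different times within its first $\tilde O(F(n,S,p))$ steps (Lemma 3). No reversibility or mixing is assumed.

**Table I. The four regimes of (2), for $S\ge D$.**

| Range of $p$ | Order of $F$ |
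|---|---|
| $p\le 1/(DS)$ | $DS$ |
| $1/(DS)\le p\le\min\{\sqrt S/D,\;D^2/S\}$ | $(DS)^{2/3}p^{-1/3}$ |
| $p\ge\sqrt S/D$ | $D\sqrt S$ |
| $p\ge D^2/S$ | $D^2/p$ |

In the last regime the floor has no polynomial dependence on the number of states. The case $p=1/2$ is also notable. It is produced by the standard aperiodicity transformation [2, Sec. 8.5.4], which preserves the optimal gain and only doubles the diameter. Yet it lowers the worst-case floor from order $DS$ to order $D\min\{D,\sqrt S\}$.

Section II reviews earlier work and Section III fixes the model. Section IV proves the lower bound. Sections V and VI present and analyze the algorithm, and Section VII concludes.

## II. Related Works

### A. Regret Bounds for Communicating MDPs

For one agent, Jaksch *et al.* [3] prove an upper bound $\tilde O(DS\sqrt{AT})$ and a lower bound $\Omega(\sqrt{DSAT})$. Zamir *et al.* [4] attain $\tilde O(\sqrt{DSAT}+DS^2A)$ when $D$ is known. For parallel agents, Agarwal *et al.* [5] state a bound $\tilde O(DS\sqrt{AIT})$, which must be read with $T$ large relative to $I$. The clique-cover analysis in [1] follows Lidard *et al.* [6]. We know of no published group regret bound, upper or lower, that depends on $p$.

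### B. Parallel Exploration

Barnea *et al.* [7] study reward-free exploration with episodes of length $H$. They show that $H$ phases suffice for polynomially many agents, while $\rho$ phases require $\Omega(A^{H/\rho}/\rho)$ agents. Their lower bound hides a key sequence that eliminates agents geometrically, and we use the same classical lock.

Dereniowski *et al.* [8] explore an undirected graph of radius $D$ in time $O(D)$ with a polynomial team, released in successive waves. We borrow the idea of waves. In both works the agents have a start state at which they can reset or wait. Ours must obtain their waves from the unknown stochastic dynamics. Our bookkeeping of known pairs follows Kearns and Singh [9].

### C. Markov Chains as Clocks

Aldous and Shepp [10] show that the absorption time of a continuous-time chain with $S$ transient states has relative standard deviation at least $S^{-1/2}$. This is the intuition behind the term $D\sqrt S$. Norris *et al.* [11] bound the probability that a hitting time takes a given value. Lemma 3 instead concerns all visits to a state, and it interpolates between periodic and lazy chains.

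## III. Preliminaries and System Model

### A. Preliminaries

Fix integers $S,D,T\ge1$ and $A\ge2$, and a number $p\in[0,1/2]$. Let $\mathcal M$ be the class of MDPs with at most $S$ states, $A$ actions and rewards $r(s,a)\in[0,1]$ that satisfy two conditions.

1. The diameter is at most $D$: every state can be reached from every other in at most $D$ expected steps.
2. $P(s\mid s,a)\ge p$ for all $(s,a)$.

Write $\rho^*$ for the optimal average reward. The optimal bias has span at most $D$ [3], so the optimal $t$-step reward from any state is at least $t\rho^*-D$.

### B. System Model

The $I$ vehicles move independently, given their actions, in copies of one MDP in $\mathcal M$. As in [1], the rewards are known and $P$ is not. The parameters $S,A,D,T,p$ are known. The group regret is
$$\mathrm{Regret}_G(T)=\sum_{i=1}^I\sum_{t=0}^{T-1}\big(\rho^*-r(s_t^{(i)},a_t^{(i)})\big).$$

In the lower bound, a randomized central controller sees every transition immediately and chooses all actions. This covers every communication range and message format. In the upper bound, the graph is fixed and partitioned into $\bar\chi$ known cliques, whose members share their states and actions at every step.

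Throughout, $N=SADT$ and $L=\lceil\log_2(8IDS)\rceil$. The letter $C$ denotes absolute constants.

## IV. Lower Bound on the Group Regret

### A. The Loop Road

Fix integers $W,\ell\ge2$ and $B\ge1$, and a key $\kappa\in\{0,1\}^{B\ell}$. The loop has *sections* $x\in\mathbb Z_{B\ell}$, grouped into $B$ *blocks* of $\ell$ consecutive sections.

Section $x$ has a junction $e_x$ and two *test lanes*, labeled 0 and 1. Each test lane is a directed path of $W-1$ cells. Unless the section is first in its block, it also has a *bypass*, a directed path of $W$ cells. The first junction of a block is its *entry*. The moves are as follows.

- At $e_x$, action 1 leads into lane 1 and all other actions lead into lane 0. Inside a lane or bypass, every action leads forward.
- If $x$ is not last in its block, lane $\kappa_x$ leads to $e_{x+1}$. The other lane and the bypass lead into the bypass of section $x+1$.
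- If $x$ is last in its block, lane $\kappa_x$ leads to a goal state $g$. The other lane and the bypass lead to the next entry $e_{x+1}$.
- At $g$, action 1 stays. The other actions lead to the root of a binary tree of depth at most $\lceil\log_2B\rceil$ whose leaves are the entries.

At each step a vehicle stalls with probability $q$, and otherwise makes the move above, which we call a *hop*. The reward is 1 at $g$ and 0 elsewhere, so $\rho^*=1$. All vehicles start at the entry $e_0$.

Every route through a section takes exactly $W$ hops. The long lanes hide each key bit until even the slowest vehicle has committed to a lane.

**Lemma 1.** *If $1+\lceil\log_2B\rceil\le\ell W$, the loop road has at most $4B\ell W$ states and diameter at most $4\ell W/(1-q)$.*

*Proof.* Each section has at most $3W$ states, and the goal and tree add $B$ more. From any state, an entry or $g$ can be reached within $\ell W$ hops. From an entry, $g$ and every state of that block can be reached within $\ell W$ hops. From $g$, every tree node and entry can be reached within $\ell W$ hops. A hop takes $1/(1-q)$ steps on average. ∎

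### B. Analysis of the Group Regret

Draw the stall coins of all vehicles in advance. They determine how many hops each vehicle has made at each time.

**Lemma 2.** *Let $\ell=RL+1$ for an integer $R\ge1$, and let $T_0\le DS$. Fix coins such that, at every time $t\le T_0$, any two hop counts differ by less than $W$ and none exceeds $RB\ell W$. For a uniformly random key, any algorithm brings some vehicle to $g$ by time $T_0$ with probability at most $1/8$.*

*Proof.* Fix the algorithm's randomness and stop at time $T_0$. Redirect each lane that leads to $g$ to the next entry. This changes nothing until some vehicle enters a test lane in the last section of a block, so it suffices to bound the probability of that event.

Hop number $kW+1$ of any vehicle is now made in section $x=k\bmod B\ell$. Let $O_k$ be the set of vehicles that enter a test lane with this hop. Say that $\kappa_x$ is *exposed in round $k$* if $O_k\neq\emptyset$.

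When a vehicle chooses the action for this hop, it has made $kW$ hops. Every vehicle has therefore made fewer than $(k+1)W$ hops, and the history so far depends only on bits exposed before round $k$. Hence these bits determine $O_k$ and the lanes chosen by its members. Conditionally on them, the unexposed bits are independent and uniform.

Within a block, $O_{k+1}$ contains only members of $O_k$ that chose lane $\kappa_x$. Thus the exposed bits of a block always form a prefix. Moreover, if $\kappa_x$ was unexposed before round $k$, the conditional mean of $|O_{k+1}|$ is at most $|O_k|/2$.

A passage through a block exposes more than $L$ new bits only if some vehicle survives the first $L$ of them. This has probability at most $I2^{-L}$. At most $T_0$ passages begin, so with probability at least $1-IDS2^{-L}\ge7/8$ no passage does so. Each block is passed at most $R$ times. It then has at most $RL<\ell$ exposed bits, and its last bit is never exposed. ∎

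**Theorem 1 (Lower Bound).** *Suppose $S\ge D$ and $\min\{D,\sqrt S\}\ge128L^2$. For every algorithm there are an MDP in $\mathcal M$ and a common initial state such that, with probability at least $1/2$,*
$$\mathrm{Regret}_G(T)\ge I\min\Big\{T,\frac{F(D,S,p)}{2^{14}L^4}\Big\}.$$
*The expected group regret is at least half of this amount.*

*Proof.* First take any $q\in[p,1)$ such that $\Delta:=(1-q)D\ge64L^2$. Put
$$z=(8L)^{-4}\min\{\Delta^2/q,\;(\Delta S)^{2/3}q^{-1/3},\;\Delta S\},\qquad T_0=\frac z{1-q}\le DS,$$
and choose
$$W=\big\lceil3L(1+\sqrt{qz})\big\rceil,\quad R=\Big\lfloor\frac{\Delta}{8LW}\Big\rfloor,\quad\ell=RL+1,\quad B=\Big\lfloor\frac S{4\ell W}\Big\rfloor .$$

*The road lies in $\mathcal M$.* Both $1$ and $\sqrt{qz}$ are at most $\Delta/(64L^2)$. Hence $W\le4L(1+\sqrt{qz})\le\Delta/(8L)$, which gives $R\ge1$. Next, $4\ell W\le8RLW\le\Delta\le S$, which gives $B\ge1$. Also $1+\lceil\log_2B\rceil\le L\le\ell W$. By Lemma 1 the road has at most $S$ states and diameter at most $D$.

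*The vehicles stay together.* We have $R\ge\Delta/(16LW)$ and $B\ell W\ge S/8$. Furthermore,
$$256LWz\le1024L^2(z+\sqrt q\,z^{3/2})\le\Delta S .$$
Therefore $z\le RB\ell W/2$.

A hop count at a time $t\le T_0$ is binomial, with mean at most $z$ and variance at most $qz$. By Bernstein's inequality it lies within $\sqrt{2qzL}+L<W/2$ of its mean, except with probability $2e^{-L}$. By a union bound, this holds for all vehicles and all $t\le T_0$ with probability at least $3/4$. The coins then satisfy the hypothesis of Lemma 2.

Averaging over keys, there is one key for which no vehicle reaches $g$ by time $T_0$ with probability at least $\frac34\cdot\frac78>\frac12$. On this event the regret is at least $I\min\{T,T_0\}$. The regret is never negative, since $\rho^*=1$.

*Choice of $q$.* If $D\sqrt S\le(DS)^{2/3}p^{-1/3}$, take $q=p$. Then $\Delta\ge D/2\ge 64L^2$ and
$$(8L)^4T_0\ge\tfrac12\min\{D^2/p,\;(DS)^{2/3}p^{-1/3},\;DS\}\ge F/4.$$
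Otherwise $S<D^2$ and $F\le2D\sqrt S$. Take $q=1-\sqrt S/(2D)\ge1/2$, so that $\Delta=\sqrt S/2\ge64L^2$. The minimum defining $z$ is then at least $\Delta^2$, and $(8L)^4T_0\ge\Delta D\ge F/4$. ∎

Theorem 1 limits every improvement of (1). Suppose a bound $U\sqrt I+VI$ holds on complete graphs for all $I$, with $1\le U\le N^{O(1)}$. Take $I=\lceil U^2\rceil$. Under the hypotheses of the theorem, $V+1=\Omega(\min\{T,F/\log^4N\})$.

## V. The `MA-PROBE` Algorithm

Each clique runs the algorithm separately. Fix an integer $2\le b\le3D$ and put
$$J=\lceil\log_b(3D)\rceil,\qquad\beta=\frac1{12Sb^J},\qquad\zeta=\min\Big\{\frac\beta{2b^J},\frac1{T^2}\Big\}.$$
Let $\nu=N^{C_1}$ for a large absolute integer $C_1$. A state-action pair is *known* once the clique has sampled it $\nu$ times. Its estimate $\hat P(\cdot\mid s,a)$ is the empirical law of its first $\nu$ successors. Vehicles without a current task play action 1.

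### A. Learning the Dynamics from Batches

For $0\le j\le J$ define
$$m_j=A\nu(4S/\beta)^j,\qquad n_j=b^j(1+jb).$$
The procedure $\mathrm{Probe}_j(v)$ receives $n_j$ *batches*. Each batch consists of $m_j$ new vehicles standing at $v$. The batches arrive at distinct times, which may be spaced arbitrarily and need not be known in advance.

$\mathrm{Probe}_0(v)$ lets $\nu$ vehicles of its single batch play each action.

For $j\ge1$, $\mathrm{Probe}_j(v)$ runs rounds $i=0,\dots,b-1$. With $h=ib^{j-1}$, round $i$ has three steps.

1. When the round's first batch arrives, freeze the set $\mathcal K$ of known pairs. For each state $u$, compute a policy from $v$ that maximizes the $\hat P$-probability of using only pairs in $\mathcal K$ for $h$ steps and then being at $u$. Call $u$ a *target* if this probability is at least $\beta$. Open a new call $\mathrm{Probe}_{j-1}(u)$ for each target.
2. From each of the round's first $n_{j-1}$ batches, dispatch $m_j/S$ vehicles toward each target $u$ under its policy. Of those standing at $u$ exactly $h$ steps later, $m_{j-1}$ form a batch for $\mathrm{Probe}_{j-1}(u)$.
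3. Ignore the next $b^j$ batches.

The procedure consumes $b(n_{j-1}+b^j)=n_j$ batches.

### B. Forming Batches and Planning

Let $c_0,C_0$ be the constants of Lemma 3 below, and put
$$\theta=c_0S^{-3},\qquad T_1=\big\lfloor C_0F(n_J,S,p)\log^{5/2}(2n_JS)\big\rfloor .$$
From vehicles that share an initial state, form disjoint cohorts $t=0,\dots,T_1$, each of size $\lceil2m_J/\theta\rceil$. Open $\mathrm{Probe}_J(v)$ for every state $v$. Cohort $t$ plays action 1 until time $t$. At that time, wherever at least $m_J$ of its members stand on one state $v$, it supplies a batch to $\mathrm{Probe}_J(v)$.

From time $T_1+b^J$ onward, every vehicle follows a policy that maximizes its remaining total reward under $\hat P$. If some instruction cannot be carried out, the vehicles act arbitrarily.

## VI. Regret Bound of `MA-PROBE`

### A. Results for a Single Markov Chain

The algorithm needs one state that receives $n_J$ batches. The next lemma provides it.

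**Lemma 3 (Clock Inequality).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $Q$ be a transition matrix on at most $S$ states with $Q(v,v)\ge p$ for all $v$, and let $\mu_t=\mu_0Q^t$ for any initial law $\mu_0$. For every integer $n\ge1$ there are a state $v$ and $n$ distinct times*
$$t\le C_0F(n,S,p)\log^{5/2}(2nS)$$
*at which $\mu_t(v)\ge c_0S^{-3}$.*

*Proof.* Lemma 5 in the Appendix shows that
$$\mu_{t+j}(v)\ge\mu_t(v)^2/8\qquad(0\le j\le\sqrt{pt}).\tag{3}$$
If $p>0$, take $t=\lceil n^2/p\rceil$ and a state with $\mu_t(v)\ge1/S$. Then (3) gives $n$ consecutive suitable times. This settles the case where $F(n,S,p)=n^2/p$.

For the other cases, fix an integer $M\ge2$ to be chosen later. Put $\gamma=1-1/M$ and $\Lambda=1+\ln M$, and for $k\ge0$ define
$$f_v(k)=\gamma^k\mu_{M+k}(v),\qquad g_v=\sum_kf_v(k),\qquad \alpha_v=\frac{f_v}{g_v},\qquad\varphi_v(\omega)=\sum_k\alpha_v(k)e^{\mathrm i\omega k}.$$
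States with $g_v=0$ are omitted. Note that $\sum_vg_v=M$ and $|\varphi_v|\le1$. We will find a state for which a local average of the probability vector $\alpha_v$ has small $\ell_2$ norm.

For an integer $1\le u\le M$, define
$$G_v(u)=\sum_{l=1}^uQ^l(v,v),\qquad x_v(u)=\frac1{2\pi}\int_{\mathcal B_u}|\varphi_v(\omega)|^2d\omega,$$
where $\mathcal B_u=\{\omega:\pi/(2u)\le|\omega|\le\pi/u\}$.

*Step 1: frequent returns damp each frequency band.* For $l\ge1$, the Markov property gives
$$g_{v'}\varphi_{v'}=\sum_{k<l}f_{v'}(k)e^{\mathrm i\omega k}+\sum_vg_v\gamma^lQ^l(v,v')\,e^{\mathrm i\omega l}\varphi_v .$$
Setting $\omega=0$ shows that the nonnegative weights on the right sum to $g_{v'}$. Thus $\varphi_{v'}$ is a weighted mean of the points $e^{\mathrm i\omega k}$ and $e^{\mathrm i\omega l}\varphi_v$. The weighted sum of their squared distances from this mean equals
$$\sum_{k<l}f_{v'}(k)+\sum_vg_v\gamma^lQ^l(v,v')|\varphi_v|^2-g_{v'}|\varphi_{v'}|^2 .$$
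Summed over $v'$, this is at most $l$. Keeping only the squared distances with $v=v'$, we obtain
$$\gamma^l\,|e^{\mathrm i\omega l}-1|^2\sum_vg_vQ^l(v,v)|\varphi_v(\omega)|^2\le l .$$
For $l\le u$ and $\omega\in\mathcal B_u$, we have $\gamma^l\ge1/4$ and $|e^{\mathrm i\omega l}-1|\ge l/u$. The sum over $v$ is therefore at most $4u^2/l$. Summing over $l\le u$ and integrating over $\mathcal B_u$ yields
$$\sum_vg_vG_v(u)x_v(u)\le2u\Lambda.\tag{4}$$

*Step 2: rare returns limit the mass of a window.* Let $U_u$ be the uniform law on $\{0,\dots,u-1\}$, and put $y_v(u)=\|\alpha_v*U_u\|_2^2$. The Fourier transform of $U_u$ has modulus $|\sin(u\omega/2)|/(u|\sin(\omega/2)|)$, which is at least $2/\pi$ on $\mathcal B_u$. The expected number of visits to $v$ in any $u$ consecutive times is at most $1+G_v(u)$. By Parseval's identity,
$$x_v(u)\le3y_v(u)\le3\|\alpha_v*U_u\|_\infty\le\frac{3(1+G_v(u))}{u\,g_v}.\tag{5}$$

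If $G_v(u)\le1$, then (5) gives $g_vx_v(u)\le6/u$. For the remaining states it gives $G_v(u)\ge ug_vx_v(u)/6$. By (4), the squares of $g_vx_v(u)$ over those states sum to at most $12\Lambda$. The Cauchy–Schwarz inequality now gives
$$\sum_vg_vx_v(u)\le\frac{6S}u+\sqrt{12S\Lambda}.\tag{6}$$

*Step 3: summing the bands.* Let $w=\max\{1,\lfloor\sqrt{pM}\rfloor\}$. On $\mathcal B_u$, the transform of $U_w$ has modulus at most $\min\{1,2u/w\}$. As $u$ ranges over the powers of two up to $M$, the bands cover $[-\pi,\pi]$ apart from a subset of $[-\pi/M,\pi/M]$. Parseval's identity and (6) give
$$\sum_vg_vy_v(w)\le1+\sum_u\min\Big\{1,\frac{4u^2}{w^2}\Big\}\Big(\frac{6S}u+\sqrt{12S\Lambda}\Big)\le C\Big(\frac Sw+\sqrt S\Lambda^{3/2}\Big).$$
The states with $g_v\ge M/(2S)$ have total weight at least $M/2$. One of them, which we now fix, satisfies
$$y_v(w)\le\frac CM\Big(\frac Sw+\sqrt S\Lambda^{3/2}\Big).\tag{7}$$

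*Step 4: counting times.* Let $M'=\lceil M\ln(8S)\rceil\ge w$. The mass of $\alpha_v$ on $[M',\infty)$ is at most $M\gamma^{M'}/g_v\le1/4$. Consequently, the set
$$E=\{0\le k<2M':(\alpha_v*U_w)(k)\ge1/(8M')\}$$
carries at least half the mass of $\alpha_v*U_w$. By Cauchy–Schwarz, $|E|\ge1/(4y_v(w))$.

For each $k\in E$, some $k'\ge0$ in $(k-w,k]$ has $\alpha_v(k')\ge1/(8M')$. Hence
$$\mu_{M+k'}(v)\ge \frac{g_v}{8M'}\ge\frac1{32S\ln(8S)}.$$
Since $k-k'\le\sqrt{pM}$, inequality (3) gives $\mu_{M+k}(v)\ge c_0S^{-3}$ for a small absolute constant $c_0$.

Finally, choose
$$M=\Big\lceil C'\big(n\sqrt S+\min\{nS,(nS)^{2/3}p^{-1/3}\}\big)\log^{3/2}(2nS)\Big\rceil .$$
We have $w\ge\max\{1,\sqrt{pM}/2\}$ and $\Lambda\le\ln C'+O(\log(2nS))$. For a large absolute constant $C'$, inequality (7) therefore gives $|E|\ge n$. All the resulting times are below $M+2M'$, which is within the claimed range. ∎

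### B. Analysis of the Group Regret

Call a state $v$ *$(h,\eta)$-clear* if, in the true MDP, every policy started at $v$ uses a currently unknown pair within its first $h$ steps with probability at most $\eta$. This property persists as more pairs become known.

**Lemma 4.** *Suppose that every known pair has $\|\hat P(\cdot\mid s,a)-P(\cdot\mid s,a)\|_1\le\zeta$ and that every dispatch delivers its batch. Then, within $b^j$ steps after the last batch of $\mathrm{Probe}_j(v)$ arrives, $v$ is $(b^j,\eta_j)$-clear, where $\eta_j=2S\beta\sum_{i=1}^jb^i$. For $j=J$, all pairs are known by that time.*

*Proof.* The case $j=0$ is immediate. For $j\ge1$, consider a round with travel time $h$, and let its last used batch arrive at time $t$. Each subcall receives its batches at distinct times, the last at $t+h$. By induction, every target is $(b^{j-1},\eta_{j-1})$-clear by time $t+h+b^{j-1}\le t+b^j$. The next round starts later than this, because $b^j$ batches are ignored.

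Suppose $v$ was $(h,\eta)$-clear when the round began. After the round, a trajectory from $v$ can use an unknown pair within $h+b^{j-1}$ steps in only three ways.

- It leaves the frozen set $\mathcal K$ within $h$ steps. This has probability at most $\eta$.
- It stays in $\mathcal K$ for $h$ steps and is then at a non-target. Probabilities of events on such trajectories differ by at most $h\zeta\le\beta/2$ between $P$ and $\hat P$. This case thus has probability at most $2S\beta$.
- It is at a target after $h$ steps and uses an unknown pair in the next $b^{j-1}$ steps. This has probability at most $\eta_{j-1}$.

So $v$ becomes $(h+b^{j-1},\,\eta+2S\beta+\eta_{j-1})$-clear. Starting from $(0,0)$ and applying this in all $b$ rounds proves the first claim.

For the second claim, note that $\eta_J\le4S\beta b^J=1/3$. Suppose $(s,a)$ were still unknown. By Markov's inequality, some policy reaches $s$ from $v$ in fewer than $b^J$ steps with probability at least $1-D/b^J\ge2/3$. Playing $a$ there contradicts the first claim. ∎

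**Theorem 2 (Upper Bound).** *There is an absolute constant $C$ with the following property. Let the graph be fixed and partitioned into $\bar\chi$ cliques, with an exchange at every step, and let $I\ge\bar\chi N^{CJ}$. For every MDP in $\mathcal M$ and all initial states, `MA-PROBE` satisfies*
$$\mathbb E\,\mathrm{Regret}_G(T)\le C\,I\,J^2b^4\,F(D,S,p)\log^{5/2}(2DS).$$

*Proof.* We have $b^J\le3bD\le9D^2$ and $D\le n_J\le6Jb^2D$. Since $F(\lambda D,S,p)\le\lambda^2F(D,S,p)$ for $\lambda\ge1$, and $F(D,S,p)\ge D$,
$$T_1+b^J+D+4\le CJ^2b^4F(D,S,p)\log^{5/2}(2DS).\tag{8}$$
We may thus assume $T>T_1+b^J$.

The cohorts contain $N^{O(J)}$ vehicles in total. In any clique, at least a fraction $1/S$ of the vehicles share an initial state. Hence every clique of size at least some $I_0=N^{O(J)}$ can run the algorithm. The smaller cliques together contribute regret at most $\bar\chi I_0T\le I$, provided $C$ is large.

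Fix a large clique. Three kinds of failure are possible.

*An estimate is inaccurate.* An empirical law on $S$ points, formed from $\nu$ independent samples, has $\ell_1$ error above $\zeta$ with probability at most $2^Se^{-\nu\zeta^2/2}$ [12]. Draw the first $\nu$ successors of each pair in advance and apply this bound to all $SA$ pairs.

*A dispatch falls short.* Condition on the past at the time of a dispatch, and suppose the frozen estimates are accurate. The vehicles then arrive independently, each with probability at least $\beta-h\zeta\ge\beta/2$. The mean number of arrivals is at least $2m_{j-1}$. By the Chernoff bound, the dispatch fails with probability at most $e^{-m_{j-1}/4}\le e^{-\nu/4}$. There are at most $2S(bS)^Jn_J=N^{O(\log N)}$ dispatches.

*A cohort falls short.* Apply Lemma 3 to the chain of action 1, with $n=n_J$. It gives a state $v$ and $n_J$ times $t\le T_1$ with $\mu_t(v)\ge\theta$. At each of them, cohort $t$ fails to supply a batch at $v$ with probability at most $e^{-\nu/4}$.

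Since $1/\zeta=N^{O(1)}$, a large $C_1$ makes the total failure probability at most $1/T$. Without a failure, Lemma 4 shows that all pairs are known at time $T_1+b^J$.

The remaining total reward of any policy then differs by at most $\zeta T^2\le1$ between $P$ and $\hat P$. The planning stage therefore has expected regret at most $D+2$ per vehicle. Each vehicle of the clique has expected regret at most $T_1+b^J+D+3$ in all, and (8) completes the proof. ∎

**Corollary 1.** *Assume the hypotheses of Theorem 1, a fixed graph, and an exchange at every step.*

1. *If $I\ge\bar\chi N^{C\log(3D)}$, the minimax expected group regret over $\mathcal M$ and the initial states equals $I\min\{T,F(D,S,p)\}$ up to a factor $L^{O(1)}$.*
2. *If $0<\varepsilon\le1$ and $I\ge\bar\chi N^{C/\varepsilon}$, the same holds up to a further factor $O(\varepsilon^{-2}D^\varepsilon)$.*

*Proof.* Combine Theorem 1 with Theorem 2 and the trivial bound $IT$. Take $b=2$ for the first claim and $b=\lceil(3D)^{\varepsilon/4}\rceil$ for the second. ∎

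## VII. Conclusion and Discussion

Under the conditions of Corollary 1, the per-vehicle charge in (1) can be lowered to $F(D,S,p)$ and no further, up to the stated factors. Both bounds come from counting the distinct times at which a noticeable part of the fleet stands on one state. About $D$ such times suffice to learn any communicating MDP. Every chain with holding probability at least $p$ supplies them within about $F$ steps, and the loop road prevents a fleet from reaching its goal much sooner.

The lower bound holds for small fleets as well as large ones, and for every communication range. The upper bound has a narrower scope. It needs a fleet that is large relative to the horizon, so it certifies that the floor is sharp and is not meant as a practical controller. We have not shown that the floor $IF$ and the statistical rate $\sqrt{DSAIT}$ can be attained together at all horizons. We have also not determined the floor when samples are exchanged only at the ends of long episodes.

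## Appendix

**Lemma 5.** *In the setting of Lemma 3, $\mu_{t+j}(v)\ge\mu_t(v)^2/8$ for all integers $0\le j\le\sqrt{pt}$.*

*Proof.* Assume $j\ge1$, so that $p>0$. Write $Q=p\,\mathrm{Id}+(1-p)Q_0$ with $Q_0$ stochastic. Let $a_k=(\mu_0Q_0^k)(v)\in[0,1]$, and let $\pi_t$ be the law $\mathrm{Bin}(t,1-p)$. Then $\mu_t(v)=\sum_k\pi_t(k)a_k$. By Cauchy–Schwarz,
$$\mu_t(v)^2\le\mu_{t+j}(v)\sum_{k\le t}\frac{\pi_t(k)^2}{\pi_{t+j}(k)}=\mu_{t+j}(v)\;\mathbb E\prod_{i=1}^j\frac{Z+i}{p(t+i)},$$
where $Z\sim\mathrm{Bin}(t,p)$. Put $\lambda=j/(pt)$, so that $\lambda\le\lambda j\le1$. Using $y\le e^{y-1}$, the product is at most
$$\Big(\frac{Z+j}{pt}\Big)^j\le e^{\lambda j}e^{\lambda(Z-pt)}.$$
Finally, $\mathbb Ee^{\lambda(Z-pt)}\le e^{pt(e^\lambda-1-\lambda)}\le e^{pt\lambda^2}\le e$. The expectation of the product is thus at most $e^2<8$. ∎
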